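\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{The Limiting Two-File Retrieval Region of Linear Codes over Large Fields for DNA-Based Data Storage}
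\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the expected numbers $E_1,E_2$ of uniformly drawn columns of a $k\times n$ generator matrix over $\F_q$ that are needed to recover two complementary files of sizes $s_1+s_2=k$. Bar-Lev proved that $s_1/E_1+s_2/E_2$ exceeds $1$ by at most the fraction of columns that mix the files, and conjectured that for $k\ge3$ it never exceeds $1$. We show that, over every field, $(E_1,E_2)$ is bounded below by a convex combination of explicit points, each attained by a code of the same length when $q>\binom{n+1}{k-1}$. For such fields this gives the exact minimum of every nonnegative weighted sum of $E_1$ and $E_2$, for all $n,s_1,s_2$. When both the length and the field size are unrestricted, we determine the closure of the set of achievable pairs for every partition. Its boundary is an explicit curve lying strictly below the conjectured hyperbola. We also sharpen the mixed-column bound to an integral bound with an optimal integrand. In particular, every linear code satisfies $s_1/E_1+s_2/E_2\le1+1/(k+1)$, while for every partition the supremum over all lengths and fields is at least $1+1/(8k)$.
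\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{} DNA-based storage system keeps its data in an unordered pool of short strands, and reads it by sampling from that pool~\cite{church,organick}. The cost of a request grows with the number of samples taken before decoding succeeds. Bar-Lev, Sabary, Gabrys, and Yaakobi~\cite{cover} modeled this cost as a coded coupon collector's problem: columns of a generator matrix are drawn uniformly with replacement until their span contains the requested information. They showed that MDS codes are optimal when all the data is requested.

Requests for a single symbol have proved harder to optimize. Gruica et al.~\cite{gruica} expressed the expected retrieval time through counts of recovering subsets, and further constructions and bounds appear in~\cite{geometry,first,wang}. In particular, Boruchovsky et al.~\cite{first} found the optimal worst-case expectation for two information symbols. Recent work treats symmetric ensembles of large dimension~\cite{fountain,piover4} and the underlying matroid~\cite{matroidal}. Requests for several symbols are considered in~\cite{abraham,generalized}.

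Our starting point is the block-structured problem of Bar-Lev~\cite{barlev}. The $k$ information symbols form two files $F_1,F_2$ of sizes $s_1,s_2$, and one asks which pairs $(E_1,E_2)$ of expected retrieval times a linear code of length $n$ can have. If $N(F_i)$ columns involve only the symbols of $F_i$, the main theorem of~\cite[Sec.~V]{barlev} states that
\begin{equation}\label{eq:old}
\frac{s_1}{E_1}+\frac{s_2}{E_2}\;\le\;2-\frac{N(F_1)+N(F_2)}{n}.
\end{equation}
Encoding the files separately by long MDS codes approaches the hyperbola $s_1/E_1+s_2/E_2=1$. For $k\ge3$, Conjectures~1 and~3 of~\cite{barlev} assert that no code crosses this hyperbola, and that it is the boundary of the limiting achievability region.

The same trade-off is the subject of a later preprint by Vlachos and Bar-Lev~\cite{vlachos}, which we know only through its title and its description in~\cite{matroidal}. We therefore claim no priority for the failure of the conjectures or for individual inequalities of hyperbolic form. Our main result is a determination of the limiting region itself, so it contains every closed constraint on $(E_1,E_2)$ that holds for all lengths and fields. We prove the following for two files of arbitrary sizes.

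\begin{enumerate}[label=(\roman*)]
\item Over any field, the pair $(E_1,E_2)$ of a linear code is bounded below by a convex combination of $O(n^2)$ explicit points (Theorem~\ref{thm:converse}).

\item The bound~\eqref{eq:old} improves to
\[
\frac{s_1}{E_1}+\frac{s_2}{E_2}\;\le\;1+\int_{N(F_1)/n}^{1-N(F_2)/n}\binom{k}{s_1}t^{s_1}(1-t)^{s_2}\,dt\;\le\;1+\frac1{k+1},
\]
where an integral over an empty range is zero (Theorem~\ref{thm:integral}). Every linear code also satisfies $(E_1-s_1)(E_2-s_2)>(s_1-\frac14)(s_2-\frac14)$ (Theorem~\ref{thm:product}).

\item If $q>\binom{n+1}{k-1}$, each point in (i) is attained by a code of length $n$. This determines the lower convex hull of the achievability region at every finite length over such fields (Theorem~\ref{thm:finite}).

\item With $n$ and $q$ unrestricted, we determine the limiting region exactly (Theorem~\ref{thm:region}). Its whole boundary lies strictly below the hyperbola, so both conjectures fail for every partition once the field is large enough (Corollary~\ref{cor:sharp}).
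\end{enumerate}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:motivation} gives a small counterexample and states the problem. Sections~\ref{sec:linear} and~\ref{sec:nonlinear} contain the linear and nonlinear bounds. The matching codes are built in Section~\ref{sec:codes}, and the limiting region is found in Section~\ref{sec:limit}. Section~\ref{sec:conclusion} lists what remains open.

\section{Definitions and Preliminaries}\label{sec:prelim}

We fix integers $s_1,s_2\ge1$ and $n\ge k=s_1+s_2$. Whenever $i\in\{1,2\}$ denotes one file, $j=3-i$ denotes the other. We write $[m]=\{1,\dots,m\}$, with $[0]=\emptyset$, and $y^+=\max\{y,0\}$. The $m$-th harmonic number is $H_m$, and $B_{t,\rho}$ is a binomial random variable with $t$ trials and success probability $\rho$. Inequalities between points of $\R^2$ are coordinatewise.

\subsection{Files and Retrieval Times}

Let $G\in\F_q^{k\times n}$ have rank $k$ and columns $g_1,\dots,g_n$. Repeated columns and zero columns are allowed. We identify the files with the subspaces $F_1=\langle e_1,\dots,e_{s_1}\rangle$ and $F_2=\langle e_{s_1+1},\dots,e_k\rangle$. The number of columns in $F_i$ is $N(F_i)$, and a column outside $F_1\cup F_2$ is \emph{mixed}.

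\begin{definition}[Retrieval time~\cite{barlev}]
A set $S\subseteq[n]$ \emph{recovers} $F_i$ if $F_i\subseteq\langle g_x:x\in S\rangle$. Indices are drawn from $[n]$ independently and uniformly, and $E_i(G)$ is the expected number of draws until the drawn set recovers $F_i$. We put $\bE(G)=(E_1(G),E_2(G))$.
\end{definition}

Let $S_s$ be the set of the first $s$ distinct indices drawn. It is a uniform $s$-subset of $[n]$. We use the subset-counting formula of~\cite{gruica} in the following form.

\begin{lemma}\label{lem:formula}
Let $\cU$ be a family of subsets of $[n]$ that contains $[n]$ and is closed under taking supersets. With $M\coloneqq n(H_n-H_{n-k})$, the expected number of draws until the drawn set belongs to $\cU$ is
\begin{equation}\label{eq:split}
M-\sum_{s=0}^{k-1}\frac{n}{n-s}\Pr[S_s\in\cU]+\sum_{s=k}^{n-1}\frac{n}{n-s}\Pr[S_s\notin\cU].
\end{equation}
\end{lemma}
\begin{IEEEproof}
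Passing from $S_s$ to $S_{s+1}$ takes $n/(n-s)$ draws on average, independently of the order in which the indices appear. This step is needed exactly when $S_s\notin\cU$. Sum over $s$ and use $M=\sum_{s<k}n/(n-s)$.
\end{IEEEproof}

\subsection{Projected Ranks}

Let $\pi_i$ be the projection onto $F_i$ along $F_j$, and let $r_i(S)\coloneqq\dim\langle\pi_i(g_x):x\in S\rangle$. The first assertion below underlies the proof of~\eqref{eq:old} in~\cite{barlev}. We use it together with the second.

\begin{lemma}\label{lem:proj}
If $S$ recovers $F_i$, then $r_i(S)=s_i$ and $r_j(S)\le|S|-s_i$.
\end{lemma}
\begin{IEEEproof}
The space $V=\langle g_x:x\in S\rangle$ contains $F_i$, so $\pi_i(V)=F_i$. Since $\ker\pi_j=F_i\subseteq V$, we also have $r_j(S)=\dim V-s_i\le|S|-s_i$.
\end{IEEEproof}

\section{Motivation and Problem Statement}\label{sec:motivation}

A short code already shows that mixed columns can cross the hyperbola.

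\begin{example}\label{ex:counter}
Let $q=11$, $(s_1,s_2)=(1,2)$, and $n=16$. Take six copies of $e_1$ and the ten mixed columns $(z^2,z,1)^{\mathsf T}$, $z\in\F_{11}\setminus\{0\}$. Any three of these eleven distinct vectors are independent, and none lies in $F_2$.

File $F_1$ is recovered as soon as $e_1$ or three distinct mixed columns have appeared. Hence
\[
E_1=1+\frac{16}{15}\cdot\frac{10}{16}+\frac{16}{14}\cdot\frac{10\cdot9}{16\cdot15}=\frac{44}{21}.
\]
File $F_2$ needs two distinct mixed columns and any third column. With probability $3/8$, no copy of $e_1$ precedes the second mixed column. Hence
\[
E_2=\frac{16}{10}+\frac{16}{9}+\frac38\cdot\frac{16}{14}=\frac{1199}{315},
\qquad\text{and}\qquad
\frac1{E_1}+\frac2{E_2}=\frac{4809}{4796}>1.
\]
\end{example}

The boundary of the achievability region is therefore some other curve, and the task is to find it.

\begin{problem}[\cite{barlev}]\label{prob:main}
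Describe the lower boundaries of
\[
\Lambda^q_{n,k}\coloneqq\{\bE(G):G\in\F_q^{k\times n},\ \operatorname{rank}G=k\}
\qquad\text{and}\qquad
\Lambda_\infty\coloneqq\operatorname{cl}\Bigl(\bigcup_{n,q}\Lambda^q_{n,k}\Bigr).
\]
\end{problem}

Both sets depend on $(s_1,s_2)$. The union over $q$ is implicit in~\cite{barlev}, where the limit is taken along MDS codes of unbounded length.

\section{Linear Lower Bounds at Every Length}\label{sec:linear}

Formula~\eqref{eq:split} compares a retrieval time with the time $M$ needed to see $k$ distinct columns. The first sum is a saving from early recovery, and the second is a delay from late recovery. By Lemma~\ref{lem:proj}, the single rank function $r_j$ bounds both the saving of $F_i$ and the delay of $F_j$. We show that, for this purpose, $r_j$ can be replaced by a random rank function of a very simple kind.

\subsection{A comparison lemma for rank functions}

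\begin{lemma}\label{lem:mixture}
Let $v_1,\dots,v_n$ span a space of dimension $b\ge1$, let exactly $\ell_0$ of them be zero, and put $r(S)=\dim\langle v_x:x\in S\rangle$. There is a random variable $L\in\{\ell_0,\dots,n-b\}$, independent of the draws, such that
\begin{equation}\label{eq:mixture}
\Pr[r(S_s)<m]\;\le\;\Pr\bigl[|S_s\setminus[L]|<m\bigr]
\qquad(0\le s\le n,\ 1\le m\le b),
\end{equation}
with equality when $m=b$.
\end{lemma}

\begin{IEEEproof}
Give each index an independent exponential clock of rate $1$. Let $S(t)$ be the set of clocks that have rung by time $t$, and let $T_m$ be the first time at which $r(S(t))=m$.

The span of $\{v_x:x\in S(t)\}$ is a continuous-time Markov chain, which leaves a subspace $V$ at rate $|\{x:v_x\notin V\}|$. Condition on the flag $\{0\}=V_0\subset\dots\subset V_b$ that it visits. The holding times are then independent exponentials with rates $c_m=|\{x:v_x\notin V_{m-1}\}|$, and
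\[
n-\ell_0=c_1>c_2>\dots>c_b\ge1 .
\]
Writing $f_c(z)=(1+z/c)^{-1}$, the conditional Laplace transform of $T_m$ is $f_{c_1}\cdots f_{c_m}$. For $c\ge m$, put
\[
\Psi_{m,c}\coloneqq f_cf_{c-1}\cdots f_{c-m+1}.
\]
This is the Laplace transform of the time at which $m$ out of $c$ given clocks have rung.

\emph{Claim.} If $m,u\ge1$ and $c\ge u+m$ are integers, then $\Psi_{m,c}f_u$ is a convex combination of the functions $\Psi_{m+1,c'}$ with $u+m\le c'\le c$.

We use induction on $c$. For $c=u+m$ the product equals $\Psi_{m+1,c}$. For larger $c$ we have $u<c-m<c$, so $\frac1{c-m}=\frac\theta u+\frac{1-\theta}c$ for some $\theta\in(0,1)$. Equivalently, $1/f_{c-m}=\theta/f_u+(1-\theta)/f_c$. Multiplying by $\Psi_{m+1,c}f_u$ gives
\begin{equation}\label{eq:knot}
\Psi_{m,c}f_u=\theta\,\Psi_{m+1,c}+(1-\theta)\,\Psi_{m,c-1}f_u ,
\end{equation}
and the induction hypothesis applies to the last term. This proves the claim.

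Still conditioning on the flag, we construct random integers $C_1\ge\dots\ge C_b$ such that
\[
C_m\ge c_m+m-1
\qquad\text{and}\qquad
f_{c_1}\cdots f_{c_m}=\E[\Psi_{m,C_m}\mid V_0,\dots,V_b].
\]
Set $C_1=c_1$. If $m<b$ and $C_m=c$, then $c\ge c_m+m-1\ge c_{m+1}+m$. Thus the claim applies with $u=c_{m+1}$, and we draw $C_{m+1}\in\{c_{m+1}+m,\dots,c\}$ according to its weights. Both properties pass to $m+1$.

Now average over the flag, and replace $(C_1,\dots,C_b)$ by a copy independent of the clocks and the draws. Laplace transforms determine distributions, so
\[
\Pr[r(S(t))<m]=\Pr\bigl[|S(t)\setminus[n-C_m]|<m\bigr]\qquad\text{for all }t\ge0 .
\]
The size of $S(t)$ equals $s$ with probability $\binom ns p^s(1-p)^{n-s}$, where $p=1-e^{-t}$, and given its size $S(t)$ is uniform. These $n+1$ polynomials in $p$ are linearly independent. Comparing coefficients gives
\[
\Pr[r(S_s)<m]=\Pr\bigl[|S_s\setminus[n-C_m]|<m\bigr]\qquad\text{for all }s.
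\]
Take $L=n-C_b$. Then $\ell_0\le L\le n-b$, and $L\ge n-C_m$ for every $m$, which gives~\eqref{eq:mixture}.
\end{IEEEproof}

\begin{remark}
Sorting random orderings by their flags is the idea behind the catenary data of a matroid~\cite{boninkung}, and~\eqref{eq:knot} is a form of knot insertion for B-splines~\cite{boehm}. A mixture representation for $m=b$ alone can also be deduced from Stanley's work on $h$-vectors~\cite{stanley}. What we need is that the same $L$ controls every smaller rank as well.
\end{remark}

\subsection{The converse theorem}

\begin{definition}[Reference points]\label{def:P}
For $0\le\ell\le n-s_j$, let
\begin{align*}
a_i(\ell)&\coloneqq\sum_{s=0}^{k-1}\frac n{n-s}\Pr\bigl[|S_s\cap[\ell]|\ge s_i\bigr],&
d_i(\ell)&\coloneqq\sum_{s=k}^{n-1}\frac n{n-s}\Pr\bigl[|S_s\setminus[\ell]|<s_j\bigr].
\end{align*}
On the box $\cB_n\coloneqq\{0,\dots,n-s_2\}\times\{0,\dots,n-s_1\}$, define $\bP=(P_1,P_2)$ by
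\[
P_i(\ell_1,\ell_2)\coloneqq M-a_i(\ell_i)+d_j(\ell_j).
\]
The set of \emph{allocations} is $\cA_n\coloneqq\{(\ell_1,\ell_2)\in\cB_n:\ell_1+\ell_2\le n\}$.
\end{definition}

In the codes of Section~\ref{sec:codes}, placing $\ell$ columns inside $F_i$ saves that file $a_i(\ell)$ draws and delays the other file by $d_i(\ell)$ draws. The next lemma, proved in the Appendix, shows that pairs outside $\cA_n$ offer no advantage.

\begin{lemma}\label{lem:overfull}
Let $(\ell_1,\ell_2)\in\cB_n$ satisfy $\ell_1+\ell_2>n$.
\begin{enumerate}[label=(\alph*)]
\item For every $\bw\in\R_{\ge0}^2$, one of $\ell_1,\ell_2$ can be lowered by $1$ without increasing $\bw\cdot\bP$.
\item The point $\bP(\ell_1,\ell_2)$ is bounded below by a convex combination of the points $\bP(\ell,n-\ell)$, $s_1\le\ell\le n-s_2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:converse}
For every $q$ and every rank-$k$ matrix $G\in\F_q^{k\times n}$, the point $\bE(G)$ is bounded below by a convex combination of points $\bP(\ell_1,\ell_2)$ with $(\ell_1,\ell_2)\in\cA_n$. Each allocation used can be taken to satisfy either $\ell_1+\ell_2=n$, or $\ell_i\ge N(F_i)$ for both $i$. In particular, for all $\bw\in\R_{\ge0}^2$,
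\begin{equation}\label{eq:linear}
\bw\cdot\bE(G)\;\ge\;\min_{(\ell_1,\ell_2)\in\cA_n}\bw\cdot\bP(\ell_1,\ell_2).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $i$. The vectors $\pi_j(g_x)$ span $F_j$, and exactly $N(F_i)$ of them are zero. Let $L_i\in\{N(F_i),\dots,n-s_j\}$ be the variable that Lemma~\ref{lem:mixture} assigns to them.

If $s_i\le s\le k-1$, then $m=s-s_i+1$ lies in $[s_j]$. Lemmas~\ref{lem:proj} and~\ref{lem:mixture} give
\[
\Pr[S_s\text{ recovers }F_i]\le\Pr[r_j(S_s)<m]\le\Pr\bigl[|S_s\cap[L_i]|\ge s_i\bigr].
\]
For $s<s_i$ the left side is zero. For $s\ge k$, Lemma~\ref{lem:proj} and the equality case of Lemma~\ref{lem:mixture} give
\[
\Pr[S_s\text{ does not recover }F_j]\ge\Pr[r_j(S_s)<s_j]=\Pr\bigl[|S_s\setminus[L_i]|<s_j\bigr].
\]
Insert these bounds, for both values of $i$, into~\eqref{eq:split}. We obtain
\[
E_i(G)\ge M-\E[a_i(L_i)]+\E[d_j(L_j)],\qquad i=1,2 .
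\]
Taking $L_1,L_2$ independent, this says $\bE(G)\ge\E[\bP(L_1,L_2)]$. Finally, apply Lemma~\ref{lem:overfull}(b) to each outcome with $L_1+L_2>n$.
\end{IEEEproof}

\section{Nonlinear Bounds via a Beta Representation}\label{sec:nonlinear}

We next bound the reference points by expressions that depend only on the fractions $\ell_i/n$.

\subsection{Removing the length}

Let $W$ have the $\mathrm{Beta}(s_1,s_2)$ distribution, and put $W_1=W$ and $W_2=1-W$, so that $\E[W_i]=s_i/k$. For positive integers $a,b$, the $\mathrm{Beta}(a,b)$ distribution function at $\rho$ equals $\Pr[B_{a+b-1,\rho}\ge a]$. Consequently,
\begin{equation}\label{eq:beta}
k\,\E[W_i\mathbf 1_{W_i\le\rho}]=s_i\Pr[B_{k,\rho}>s_i],\qquad
k\,\E[W_j\mathbf 1_{W_i\le\rho}]=s_j\Pr[B_{k,\rho}\ge s_i].
\end{equation}

\begin{definition}\label{def:Q}
Define continuous functions $\alpha_i$ on $[0,1]$, with $\alpha_i(0)=0$, and $\delta_i$ on $[0,1)$ by
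\[
\alpha_i(\rho)\coloneqq k\,\E\Bigl[\Bigl(1-\frac{W_i}{\rho}\Bigr)^{\!+}\Bigr],\qquad
\delta_i(\rho)\coloneqq k\,\E\Bigl[\Bigl(\frac{W_j}{1-\rho}-1\Bigr)^{\!+}\Bigr].
\]
On $[0,1)^2$, define $\bQ=(Q_1,Q_2)$ by $Q_i(\rho_1,\rho_2)\coloneqq k-\alpha_i(\rho_i)+\delta_j(\rho_j)$.
\end{definition}

By~\eqref{eq:beta}, for $0<\rho<1$,
\begin{equation}\label{eq:deriv}
\alpha_i'(\rho)=\frac{s_i\Pr[B_{k,\rho}>s_i]}{\rho^2},\qquad
\delta_i'(\rho)=\frac{s_j\Pr[B_{k,\rho}\ge s_i]}{(1-\rho)^2}.
\end{equation}
Both functions are rational, because
\begin{equation}\label{eq:rational}
\rho\,\alpha_i(\rho)=(1-\rho)\,\delta_i(\rho)=k\,\E[(\rho-W_i)^+]=\E[(B_{k,\rho}-s_i)^+].
\end{equation}
For the last equality, both sides vanish at $0$ and have derivative $k\Pr[B_{k-1,\rho}\ge s_i]$.

When $\rho_1+\rho_2\le1$, let $Y$ be the point of the interval $[\rho_1,1-\rho_2]$ nearest to $W$. Definition~\ref{def:Q} then reads
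\begin{equation}\label{eq:clamp}
Q_1=k\,\E\Bigl[\frac WY\Bigr],\qquad Q_2=k\,\E\Bigl[\frac{1-W}{1-Y}\Bigr].
\end{equation}
In particular, $\bQ(\rho,1-\rho)=(s_1/\rho,\,s_2/(1-\rho))$ traces the hyperbola.

\begin{lemma}\label{lem:PQ}
Every $(\ell_1,\ell_2)\in\cA_n$ satisfies $\bP(\ell_1,\ell_2)\ge\bQ(\ell_1/n,\ell_2/n)$. If $n\to\infty$ and $\ell_i/n\to\rho_i<1$ for both $i$ along a sequence of allocations, then $\bP(\ell_1,\ell_2)\to\bQ(\rho_1,\rho_2)$.
\end{lemma}

\begin{IEEEproof}
Choose disjoint sets $I_1,I_2\subseteq[n]$ of sizes $\ell_1,\ell_2$. Let $\cU_i$ be the family of sets $S\subseteq[n]$ with
\begin{equation}\label{eq:rule}
|S\cap I_i|\ge s_i,\qquad\text{or}\qquad|S|\ge k\ \text{ and }\ |S\setminus I_j|\ge s_i .
\end{equation}
For $|S|\ge k$, the first alternative implies the second. So by Lemma~\ref{lem:formula}, $P_i(\ell_1,\ell_2)$ is the mean of the first time $\tau$ at which the drawn set lies in $\cU_i$.

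Let $\tau^*$ be the first time at which~\eqref{eq:rule} holds when draws are counted with multiplicity. Then $\tau^*\le\tau$, and
\[
\Pr[\tau^*>t]=
\begin{cases}
\Pr[B_{t,\ell_i/n}<s_i],&t<k,\\
\Pr[B_{t,1-\ell_j/n}<s_i],&t\ge k.
\end{cases}
\]
The derivative of $\Pr[B_{t,\rho}<s_i]$ in $\rho$ is $-(s_i/\rho)\Pr[B_{t,\rho}=s_i]$. Also, by considering the trial at which success number $s_i+1$ occurs, $\sum_{t=0}^{k-1}\rho\Pr[B_{t,\rho}=s_i]=\Pr[B_{k,\rho}>s_i]$. Comparing with~\eqref{eq:deriv}, and with the values at $\rho=0$, we get
\[
\sum_{t=0}^{k-1}\Pr[B_{t,\rho}<s_i]=k-\alpha_i(\rho).
\]
For $\rho>0$, the sum over all $t\ge0$ is $s_i/\rho=k\,\E[W_i/\rho]$. The sum over $t\ge k$ is therefore $k\,\E[(W_i/\rho-1)^+]=\delta_j(1-\rho)$. Thus $\E[\tau^*]=Q_i(\ell_1/n,\ell_2/n)$, which proves the inequality.

The first $t$ draws contain a repetition with probability at most $t^2/n$, so $\Pr[\tau>t]-\Pr[\tau^*>t]\to0$ for each $t$. Moreover, $\tau$ is at most the time needed to see $k$ distinct indices outside $I_j$. For large $n$, that time is stochastically bounded by a sum of $k$ independent geometric variables with parameter $(1-\rho_j)/2$. Dominated convergence gives the limit.
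\end{IEEEproof}

\subsection{Two hyperbolic inequalities}

Put
\[
\Phi(\by)\coloneqq\frac{s_1}{y_1}+\frac{s_2}{y_2},\qquad
h(t)\coloneqq\Pr[B_{k,t}=s_1]=\binom k{s_1}t^{s_1}(1-t)^{s_2}.
\]

\begin{theorem}\label{thm:integral}
For every $q$ and every rank-$k$ matrix $G\in\F_q^{k\times n}$,
\begin{equation}\label{eq:integral}
\frac{s_1}{E_1(G)}+\frac{s_2}{E_2(G)}\;\le\;1+\int_{N(F_1)/n}^{1-N(F_2)/n}h(t)\,dt\;\le\;1+\frac1{k+1}.
\end{equation}
The integral is read as $0$ if its lower limit exceeds its upper limit, which can happen only when $G$ has a zero column.
\end{theorem}

\begin{IEEEproof}
The function $\Phi$ is convex and decreasing on the positive quadrant, and $\int_0^1h=1/(k+1)$. By Theorem~\ref{thm:converse} and Lemma~\ref{lem:PQ}, it suffices to show that
\[
\Phi(\bQ(\rho_1,\rho_2))\le1+\int_{\rho_1}^{1-\rho_2}h(t)\,dt
\qquad\text{whenever }\rho_1+\rho_2\le1 .
\]
By the Cauchy--Schwarz inequality, $\E[W/Y]\,\E[WY]\ge\E[W]^2$. Since $Y=\rho_1+\int_{\rho_1}^{1-\rho_2}\mathbf 1_{W>t}\,dt$, equations~\eqref{eq:clamp} and~\eqref{eq:beta} give
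\[
\frac{s_1}{Q_1}\le\frac{\E[WY]}{\E[W]}=\rho_1+\int_{\rho_1}^{1-\rho_2}\Pr[B_{k,t}\le s_1]\,dt .
\]
In the same way, $1-Y=\rho_2+\int_{\rho_1}^{1-\rho_2}\mathbf 1_{W\le t}\,dt$ gives
\[
\frac{s_2}{Q_2}\le\frac{\E[(1-W)(1-Y)]}{\E[1-W]}=\rho_2+\int_{\rho_1}^{1-\rho_2}\Pr[B_{k,t}\ge s_1]\,dt .
\]
The two integrands add up to $1+h(t)$.
\end{IEEEproof}

\begin{remark}
For a matrix without zero columns, \eqref{eq:old} is the first inequality of~\eqref{eq:integral} with $h$ replaced by the larger function $1$. The constant $1+1/(k+1)$ is also at most the two code-independent bounds stated in~\cite[Sec.~V]{barlev}, namely $1+s_{\max}/k$ and $k^2/(2s_{\min}^2+s_{\max}^2)$, where $s_{\min}\le s_{\max}$ are the file sizes. For the second, note that $2s_{\min}^2+s_{\max}^2\le k^2-s_1s_2\le k^2-k+1$.
\end{remark}

The conjectured inequality $\Phi\le1$ is equivalent to $(E_1-s_1)(E_2-s_2)\ge s_1s_2$. It becomes true when each factor on the right is lowered by one quarter.

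\begin{theorem}\label{thm:product}
Let $\beta(s)\coloneqq\Gamma(s+\frac12)^2/\Gamma(s)^2$. For every $q$ and every rank-$k$ matrix $G\in\F_q^{k\times n}$,
\[
(E_1(G)-s_1)(E_2(G)-s_2)\;\ge\;\beta(s_1)\beta(s_2)\;>\;\bigl(s_1-\tfrac14\bigr)\bigl(s_2-\tfrac14\bigr).
\]
\end{theorem}

\begin{IEEEproof}
The points $\by\ge(s_1,s_2)$ satisfying the first inequality form a convex, upward-closed set. Hence it again suffices to treat $\bQ(\rho_1,\rho_2)$ with $\rho_1+\rho_2\le1$. By~\eqref{eq:clamp},
\[
Q_1-s_1=k\,\E\Bigl[W\,\frac{1-Y}Y\Bigr],\qquad Q_2-s_2=k\,\E\Bigl[(1-W)\frac Y{1-Y}\Bigr].
\]
By the Cauchy--Schwarz inequality, the product is at least $\bigl(k\,\E\sqrt{W(1-W)}\bigr)^2=\beta(s_1)\beta(s_2)$.

For the second inequality, $\beta(s+1)/\beta(s)=(s+\frac12)^2/s^2<(s+\frac34)/(s-\frac14)$. So the sequence $\beta(s)/(s-\frac14)$ is strictly decreasing, and by Stirling's formula its limit is $1$.
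\end{IEEEproof}

\section{Constructions and Finite-Length Optimality}\label{sec:codes}

\subsection{Local--global codes}

We now attain every reference point of an allocation. The code has $\ell_1$ generic columns in $F_1$ and $\ell_2$ generic columns in $F_2$, and its other columns are generic in $\F_q^k$. We call it a \emph{local--global code}. For $k=2$ this is the large-field form of the codes in~\cite{first}. The existence proof is the usual one for maximally recoverable codes; see, e.g.,~\cite{gopalan}.

\begin{proposition}\label{prop:code}
If $q>\binom{n+1}{k-1}$ and $(\ell_1,\ell_2)\in\cA_n$, then some rank-$k$ matrix $G\in\F_q^{k\times n}$ has $\bE(G)=\bP(\ell_1,\ell_2)$. It satisfies $N(F_i)=\ell_i$ whenever $\ell_i\ge s_i$.
\end{proposition}

\begin{IEEEproof}
Choose disjoint sets $I_1,I_2\subseteq[n]$ of sizes $\ell_1,\ell_2$, and add two auxiliary indices by setting $I_i'=I_i\cup\{n+i\}$. Call $S\subseteq[n+2]$ \emph{admissible} if $|S|\le k$ and $|S\cap I_i'|\le s_i$ for both $i$. The definition of $\cA_n$ gives
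\[
\min\{\ell_1,s_1\}+\min\{\ell_2,s_2\}+n-\ell_1-\ell_2\ge k,
\]
so every admissible set extends to an admissible $k$-set.

Form a $k\times(n+2)$ matrix in which the columns of $I_i'$ vanish outside the rows of $F_i$, and all other entries are distinct indeterminates. The determinant of an admissible $k$-set is a nonzero polynomial, since its columns can be specialized to the $k$ unit vectors. The product of these determinants has degree at most $\binom{n+1}{k-1}<q$ in each variable, so it is nonzero at some point over $\F_q$. At that point, every admissible set of columns is independent. Let $G$ consist of the first $n$ columns.

We claim that $S\subseteq[n]$ recovers $F_i$ if and only if~\eqref{eq:rule} holds. Any $s_i$ columns of $I_i$ form a basis of $F_i$, so we may assume $|S\cap I_i|<s_i$. If $S$ has more than $s_j$ elements in $I_j$, delete all but $s_j$ of them. The resulting set $S'$ has the same span as $S$, and
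\[
|S'|=\min\{|S|,\ |S\setminus I_j|+s_j\}.
\]
Thus~\eqref{eq:rule} holds exactly when $|S'|\ge k$. In that case $S'$ contains an admissible $k$-set and spans $\F_q^k$. Otherwise $S'\cup\{n+i\}$ is admissible, so the span misses the auxiliary column $n+i$, which lies in $F_i$. This proves the claim.

The set $[n]$ satisfies~\eqref{eq:rule} for both files, so $G$ has rank $k$, and Lemma~\ref{lem:formula} gives $\bE(G)=\bP(\ell_1,\ell_2)$. Finally, if $\ell_i\ge s_i$, then any index outside $I_i'$ forms an admissible set with $s_i$ indices of $I_i$, so its column is not in $F_i$.
\end{IEEEproof}

\subsection{Optimality at a fixed length}

\begin{theorem}\label{thm:finite}
For all $s_1,s_2\ge1$, $n\ge k$, and $q>\binom{n+1}{k-1}$,
\[
\operatorname{conv}\bigl(\Lambda^q_{n,k}\bigr)+\R_{\ge0}^2\;=\;\operatorname{conv}\{\bP(\ell_1,\ell_2):(\ell_1,\ell_2)\in\cA_n\}+\R_{\ge0}^2 .
\]
In particular, for every $\bw\in\R_{\ge0}^2$, some local--global code attains equality in~\eqref{eq:linear}.
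\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:converse} gives the inclusion $\subseteq$, and Proposition~\ref{prop:code} gives the rest.
\end{IEEEproof}

\begin{corollary}\label{cor:equalfinite}
If $s_1=s_2$ and $q>\binom{n+1}{k-1}$, the minimum of $\max\{E_1(G),E_2(G)\}$ over all rank-$k$ matrices $G\in\F_q^{k\times n}$ is
\[
M-\max_{0\le\ell\le n/2}\bigl(a_1(\ell)-d_1(\ell)\bigr).
\]
\end{corollary}
\begin{IEEEproof}
Here $P_1+P_2=2M-(a_1-d_1)(\ell_1)-(a_1-d_1)(\ell_2)$. Let $\ell$ be the smallest maximizer of $a_1-d_1$ on $\{0,\dots,n-s_2\}$. Lemma~\ref{lem:overfull}(a), applied to $(\ell,\ell)$ with $\bw=(1,1)$, rules out $2\ell>n$. So $(\ell,\ell)$ is an allocation that minimizes $P_1+P_2$ and has $P_1=P_2$. Now use~\eqref{eq:linear} and Proposition~\ref{prop:code}.
\end{IEEEproof}

\begin{example}
Let $n=8$ and $(s_1,s_2)=(1,3)$. The points $\bP(2,6)=(4,\frac{74}{15})$ and $\bP(1,3)=(4,\frac{106}{21})$ are those of a file-dedicated MDS code and of the systematic MDS code in~\cite[Sec.~III]{barlev}. That paper asks whether its hybrid code, with point $(\frac{403}{105},\frac{584}{105})$, is dominated. Over large fields it is, since $\bP(2,3)=(\frac{330}{105},\frac{575}{105})$.
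\end{example}

\section{The Limiting Achievability Region}\label{sec:limit}

\subsection{The exact boundary}

The marginal delay to $F_j$ per unit of saving for $F_i$ is, by~\eqref{eq:deriv},
\begin{equation}\label{eq:sigma}
\sigma_i(\rho)\coloneqq\frac{\delta_i'(\rho)}{\alpha_i'(\rho)}=\frac{s_j}{s_i}\Bigl(\frac\rho{1-\rho}\Bigr)^2\,\frac{\Pr[B_{k,\rho}\ge s_i]}{\Pr[B_{k,\rho}>s_i]} .
\end{equation}

\begin{lemma}\label{lem:sigma}
For each $\lambda>0$, the equations
\begin{equation}\label{eq:optimal}
\sigma_1(\rho_1)=\lambda,\qquad\sigma_2(\rho_2)=1/\lambda
\end{equation}
have a unique solution in $(0,1)^2$. It depends continuously on $\lambda$, satisfies $\rho_1+\rho_2<1$, and is the unique minimizer of $\lambda Q_1+Q_2$ on $[0,1)^2$. It tends to $(1,0)$ as $\lambda\to\infty$, and to $(0,1)$ as $\lambda\to0$.
\end{lemma}

\begin{IEEEproof}
Write $\omega=\rho/(1-\rho)$ and $B=B_{k,\rho}$. Since $\Pr[B=m+1]=\omega\,\frac{k-m}{m+1}\Pr[B=m]$,
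\[
\sigma_i(\rho)=\frac{s_j}{s_i}\cdot\frac{\omega}{\E\bigl[\frac{k-B}{B+1}\bigm|B\ge s_i\bigr]} .
\]
The conditional law of $B$ has weights proportional to $\binom km\omega^m$, so it increases stochastically with $\omega$. The denominator is therefore nonincreasing in $\omega$, and it tends to $s_j/(s_i+1)$ as $\omega\to0$. Also, $\sigma_i(\rho)>(s_j/s_i)\omega^2$ by~\eqref{eq:sigma}. Hence $\sigma_i$ is an increasing homeomorphism from $(0,1)$ onto $(0,\infty)$. This gives existence, uniqueness, continuity, and the two limits.

At the solution,
\[
1=\sigma_1(\rho_1)\sigma_2(\rho_2)>\Bigl(\frac{\rho_1\rho_2}{(1-\rho_1)(1-\rho_2)}\Bigr)^2,
\]
which means $\rho_1+\rho_2<1$. Finally,
\[
\lambda Q_1+Q_2=(\lambda+1)k+(\delta_1-\lambda\alpha_1)(\rho_1)+(\lambda\delta_2-\alpha_2)(\rho_2).
\]
The last two terms have derivatives $\alpha_1'\cdot(\sigma_1-\lambda)$ and $\alpha_2'\cdot(\lambda\sigma_2-1)$. Each changes sign exactly once, from negative to positive, at the solution of~\eqref{eq:optimal}.
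\end{IEEEproof}

Let $\bQ^\lambda$ be the value of $\bQ$ at the solution of~\eqref{eq:optimal}. The following is our main result.

\begin{theorem}\label{thm:region}
For all $s_1,s_2\ge1$, the closure of the set of pairs achieved by linear codes of all lengths over all finite fields is
\begin{align*}
\Lambda_\infty&=\bigl\{\by\in\R^2:\lambda y_1+y_2\ge\lambda Q_1^\lambda+Q_2^\lambda\text{ for all }\lambda>0\bigr\}\\
&=\bigl\{\mu\,\bQ^\lambda:\lambda>0,\ \mu\ge1\bigr\}.
\end{align*}
Thus $\Lambda_\infty$ is convex, and its Pareto boundary is the curve $\lambda\mapsto\bQ^\lambda$. Each $\bQ^\lambda$ is a limit of points of local--global codes with a positive limiting fraction of mixed columns.
\end{theorem}

\begin{IEEEproof}
Call the two sets on the right $\mathcal H$ and $\mathcal R$. We show that $\Lambda_\infty\subseteq\mathcal H\subseteq\mathcal R\subseteq\Lambda_\infty$.

By~\eqref{eq:linear} and Lemmas~\ref{lem:PQ} and~\ref{lem:sigma}, every point $\bE(G)$ lies in $\mathcal H$. Since $\mathcal H$ is closed, $\Lambda_\infty\subseteq\mathcal H$.

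By Lemma~\ref{lem:sigma} and~\eqref{eq:rational}, $\bQ^\lambda\to(s_1,\infty)$ as $\lambda\to\infty$, and $\bQ^\lambda\to(\infty,s_2)$ as $\lambda\to0$. Let $\by\in\mathcal H$. Then $y_1+y_2/\lambda\ge Q_1^\lambda$ and $\lambda y_1+y_2\ge Q_2^\lambda$ for all $\lambda$, so $\by\ge(s_1,s_2)$. The continuous ratio $Q_2^\lambda/Q_1^\lambda$ takes every positive value. Hence $\by=\mu\bQ^\lambda$ for some $\lambda,\mu>0$, and the inequality for this $\lambda$ forces $\mu\ge1$. So $\mathcal H\subseteq\mathcal R$.

Let $(\rho_1,\rho_2)$ solve~\eqref{eq:optimal}, and put $\ell_i=\lfloor\rho_in\rfloor$. Since $\rho_1+\rho_2<1$, this is an allocation for large $n$. By Proposition~\ref{prop:code} and Lemma~\ref{lem:PQ}, the points of the corresponding codes tend to $\bQ^\lambda$, and their fraction of mixed columns tends to $1-\rho_1-\rho_2>0$. Appending $z$ zero columns multiplies both expectations by $1+z/n$. Taking $z=\lfloor(\mu-1)n\rfloor$ shows that $\mu\bQ^\lambda\in\Lambda_\infty$.
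\end{IEEEproof}

\subsection{Distance from the hyperbola}

Let $\kappa(s_1,s_2)$ be the supremum of $s_1/E_1+s_2/E_2$ over linear codes of all lengths over all finite fields. By Theorem~\ref{thm:region}, $\kappa(s_1,s_2)=\sup_{\lambda>0}\Phi(\bQ^\lambda)$.

\begin{corollary}\label{cor:sharp}
The following hold for all $s_1,s_2\ge1$.
\begin{enumerate}[label=(\alph*)]
\item $\Phi(\bQ^\lambda)>1$ for every $\lambda>0$. Hence each point of the hyperbola is strictly improved in both coordinates by some code, over every sufficiently large field.
\item $1+\frac1{8k}\le\kappa(s_1,s_2)\le1+\frac1{k+1}$.
\item If the first inequality of~\eqref{eq:integral} holds for all lengths and fields with a continuous function $\tilde h$ in place of $h$, then $\tilde h\ge h$ on $[0,1]$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
(a) The point $\by=\Phi(\bQ^\lambda)\,\bQ^\lambda$ lies on the hyperbola, so it equals $\bQ(\rho,1-\rho)$ for some $\rho\in(0,1)$. The unique minimizer in Lemma~\ref{lem:sigma} is not of this form. Hence $\lambda y_1+y_2>\lambda Q_1^\lambda+Q_2^\lambda$, that is, $\Phi(\bQ^\lambda)>1$. Every point of the hyperbola arises in this way, because the curve $\bQ^\lambda$ meets every ray in the open positive quadrant.

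(b) The upper bound is Theorem~\ref{thm:integral}. For the lower bound, assume $s_1\le s_2$, and put $\rho=s_1/k$ and $D=\E[(B_{k,\rho}-s_1)^+]=\frac12\E|B_{k,\rho}-k\rho|$. By~\eqref{eq:rational},
\[
\bQ(\rho,0)=\bigl(k-kD/s_1,\ k+kD/s_2\bigr).
\]
This point lies in $\Lambda_\infty$ by Proposition~\ref{prop:code} and Lemma~\ref{lem:PQ}, and
\[
\Phi(\bQ(\rho,0))=1+\frac{D^2}{(s_1-D)(s_2+D)}\ge1+\frac{D^2}{s_1s_2}.
\]
Berend and Kontorovich~\cite{berend} proved that $\E|B_{k,\rho}-k\rho|\ge\sqrt{k\rho(1-\rho)/2}$ whenever $k\ge2$ and $1/k\le\rho\le1-1/k$. Thus $D^2\ge s_1s_2/(8k)$.

(c) Fix $t\in(0,1)$. By~\eqref{eq:deriv}, as $\varepsilon\downarrow0$,
\[
\Phi(\bQ(t-\varepsilon,1-t))=1+\varepsilon\Bigl(\frac{(1-t)^2}{s_2}\delta_1'(t)-\frac{t^2}{s_1}\alpha_1'(t)\Bigr)+o(\varepsilon)=1+\varepsilon h(t)+o(\varepsilon).
\]
Apply the assumed bound to local--global codes with $N(F_1)/n\to t-\varepsilon$ and $N(F_2)/n\to1-t$. It shows that the left side is at most $1+\int_{t-\varepsilon}^t\tilde h$. Hence $\tilde h(t)\ge h(t)$, and the endpoints follow by continuity.
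\end{IEEEproof}

For files of equal size, separate encoding approaches $E_1=E_2=k$. The last corollary, proved in the Appendix, gives the exact amount that mixing can save.

\begin{corollary}\label{cor:equal}
Let $s_1=s_2=k/2$. The infimum of $\max\{E_1,E_2\}$ over linear codes of all lengths over all finite fields is $k-\eta_k$, where
\[
\eta_k=\max_{0<\rho<1/2}\ \frac{1-2\rho}{\rho(1-\rho)}\,\E\bigl[(B_{k,\rho}-k/2)^+\bigr]\;<\;\frac14 .
\]
As $k\to\infty$, $\eta_k\to\max_{z>0}2z\,\E[(Z-z)^+]\approx0.202$, where $Z$ is standard normal.
\end{corollary}

For $k=2$ this gives $2\sqrt2-1$, the large-field optimum for two symbols found in~\cite{first}.

\section{Conclusion}\label{sec:conclusion}

For two files over a large field, codes with three kinds of generic columns minimize every nonnegative weighted sum of the expected retrieval times at every length, and they trace the whole boundary of the limiting region. The converse holds over all fields. It rests on the fact that one projected rank function controls both the early recovery of a file and the late recovery of its complement. The hyperbola of~\cite{barlev} is nowhere the true boundary, but it is correct to within a factor $1+1/(k+1)$. Three questions are left open.

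\smallskip
\noindent\textbf{Fixed fields.} Our codes use a field that grows with $n$. We do not determine the limiting region for a fixed $q$, or the smallest field for which Theorem~\ref{thm:finite} holds.

\smallskip
\noindent\textbf{The full region at a finite length.} Theorem~\ref{thm:finite} gives the lower convex hull of $\Lambda^q_{n,k}$. It does not identify Pareto-optimal points that lie above that hull.

\smallskip
\noindent\textbf{More than two files.} Lemma~\ref{lem:proj} compares a file with its entire complement. With three or more files, a delay to the complement need not be a delay to any prescribed file, so a further idea is required.

\appendix[Deferred Proofs]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:overfull}]
For $c>s_i$, put $\gamma_i(c)=ns_i/(c(c-s_i))$, which decreases in $c$. Let $T\subseteq[n]$ have size $c>s_i$, and let $x\in T$. Given $|S_s\cap T|=s_i$, the index $x$ lies in $S_s$ with probability $s_i/c$, and the next new index lies in $T$ with probability $(c-s_i)/(n-s)$. Therefore, for $0\le s<n$,
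\begin{equation}\label{eq:pivot}
\frac n{n-s}\Pr\bigl[x\in S_s,\ |S_s\cap T|=s_i\bigr]=\gamma_i(c)\Pr\bigl[|S_s\cap T|=s_i<|S_{s+1}\cap T|\bigr].
\end{equation}
The event on the right occurs for exactly one $s$, and that $s$ is less than $k$ if and only if $|S_k\cap T|>s_i$.

Let $s_i<\ell\le n-s_j$. Summing~\eqref{eq:pivot} over $s<k$, with $T=[\ell]$ and $x=\ell$, gives
\[
a_i(\ell)-a_i(\ell-1)=\gamma_i(\ell)\Pr\bigl[|S_k\cap[\ell]|>s_i\bigr].
\]
Summing it over $s\ge k$, with $j$ in place of $i$, $T=\{\ell,\dots,n\}$, and $x=\ell$, gives
\[
d_i(\ell)-d_i(\ell-1)=\gamma_j(n-\ell+1)\Pr\bigl[|S_k\cap[\ell-1]|\ge s_i\bigr].
\]
The event in the first of these two formulas is contained in the event in the second.

Now let $\ell_1+\ell_2>n$. Then $\ell_i>n-\ell_j\ge s_i$ for both $i$. Choose $i$ with $w_i\gamma_i(\ell_i)\le w_j\gamma_j(\ell_j)$. Since $s_j<n-\ell_i+1\le\ell_j$, we have $\gamma_j(n-\ell_i+1)\ge\gamma_j(\ell_j)$. It follows that
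\[
w_j\bigl(d_i(\ell_i)-d_i(\ell_i-1)\bigr)\ge w_i\bigl(a_i(\ell_i)-a_i(\ell_i-1)\bigr).
\]
So lowering $\ell_i$ does not increase $\bw\cdot\bP$, which proves (a).

Repeat this step until the two coordinates add up to $n$. The pair stays in $\cB_n$, and so
\[
\bw\cdot\bP(\ell_1,\ell_2)\ge\min_{s_1\le\ell\le n-s_2}\bw\cdot\bP(\ell,n-\ell)\qquad\text{for all }\bw\in\R^2_{\ge0}.
\]
A point outside the closed convex set $\operatorname{conv}\{\bP(\ell,n-\ell)\}+\R_{\ge0}^2$ is strictly separated from it by some $\bw\in\R^2_{\ge0}$. This proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:equal}]
For $\lambda=1$, the solution of~\eqref{eq:optimal} has $\rho_1=\rho_2<1/2$, and this common value maximizes $\alpha_1-\delta_1$. By~\eqref{eq:rational}, $\bQ^1=(k-\eta_k,k-\eta_k)$. By Theorem~\ref{thm:region}, this point minimizes $y_1+y_2$ on $\Lambda_\infty$, and hence also $\max\{y_1,y_2\}$. Theorem~\ref{thm:product} gives $k/2-\eta_k\ge\beta(k/2)>k/2-1/4$.

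For the limit, put $Z_k=\sqrt k\,(1-2W)$. By the central limit theorem for beta variables, $Z_k$ converges to $Z$ in distribution. Moreover, $\E[Z_k^4]=3k^2/((k+1)(k+3))\le3$. For $\rho=\frac12(1-z/\sqrt k)$ with $0<z<\sqrt k$, equation~\eqref{eq:rational} gives
\[
(\alpha_1-\delta_1)(\rho)=\frac{2z\,\E[(Z_k-z)^+]}{1-z^2/k}.
\]
The functions $z\mapsto\E[(Z_k-z)^+]$ are $1$-Lipschitz, and they converge pointwise by uniform integrability. So the right side tends to $2z\,\E[(Z-z)^+]$ uniformly on bounded sets.

For $z\le\sqrt k/2$, the inequality $(Z_k-z)^+\le Z_k^4/z^3$ bounds the right side by $8/z^2$. For $z\ge\sqrt k/2$, it is at most $\alpha_1(\rho)\le k\Pr[Z_k\ge\sqrt k/2]\le48/k$. Hence the maxima converge.
\end{IEEEproof}

\end{document}
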